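\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\Au}{{\bf (A.1)}}
\newcommand{\Ad}{{\bf (A.2)}}
\newcommand{\At}{{\bf (A.3)}}
\newcommand{\invH}{H^{\leftarrow}}
\newcommand{\tod}{\stackrel{d}{\to}}
\newcommand{\toP}{\stackrel{P}{\to}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\proof}{\noindent{\bf Proof: }}

\newtheorem{Theo}{Theorem}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\title{Sharp lower bounds on the roughness of\\ Weibull tail-coefficient plots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The Zipf estimator of the Weibull tail-coefficient has twice the variance of the Hill type estimator, but a smoother plot against the number $k$ of upper order statistics. We determine how far variance can be exchanged for smoothness, both being averaged over a long logarithmic range of $k$. Our lower bounds apply to arbitrary estimators, on Weibull samples with unknown scale and a coefficient drawn from any density. They are sharp under a second order condition, when the bias is negligible. Among plots with bounded normalized error, the Zipf plot has the smallest mean squared increments, and its factor 2 cannot be lowered without increasing them. It also has the smallest weighted total variation among asymptotically normal plots. Outside this class, a nonlinear estimator has both a smaller error and a smaller total variation. Another nonlinear estimator is efficient and reduces the largest increment by a factor arbitrarily close to 2, which is the best possible.\\

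\noindent{\bf Keywords}: Weibull tail-coefficient, Hill plot, Zipf estimator, order statistics, lower bounds.
\end{abstract}

\section{Introduction}
\label{intro}

The Gaussian, gamma, logistic and Weibull laws share the following property. If $F$ is the cumulative distribution function, the generalized inverse of $H=-\log(1-F)$ satisfies
\begin{description}
\item[(A.1)] $\invH(t)=t^\theta\ell(t)$, with $\theta>0$ and $\ell$ slowly varying at infinity.
\end{description}
The exponent $\theta$ is the Weibull tail-coefficient. Given the order statistics $X_{1,n}\le\dots\le X_{n,n}$ of $n$ independent observations from $F$, put
$$
x_i=\log\log(n/i),\qquad y_i=\log X_{n-i+1,n}.
$$
For small $i/n$, the points $(x_i,y_i)$ lie near a line of slope $\theta$. Gardes and Girard~\cite{GG} estimate this slope by
\begin{equation}
\label{family}
\sum_{i=1}^{k-1}\alpha_{i}(y_i-y_k)\left/\sum_{i=1}^{k-1}\alpha_{i}(x_i-x_k)\right.,
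\end{equation}
where $\alpha_i$ is close to $W(i/k)$ for a score function $W$. They prove a central limit theorem for this family and single out two of its members. Constant weights give the Hill type estimator $\hat\theta^H_k$ of~\cite{BTV,Girard}, with asymptotic variance $\theta^2/k$. The score $W(x)=-1-\log x$ corresponds to their Zipf estimator $\hat\theta^Z_k$, the least squares slope through $(x_i,y_i)_{i\le k}$, with asymptotic variance $2\theta^2/k$. (In~\cite{GG} this slope carries the index $k+1$.)

In that theorem the asymptotic bias does not depend on $W$, so the doubled variance seems to buy nothing. In practice, however, the estimates are plotted against $k$ in search of a stable region, and least squares plots are much less volatile than Hill plots. Our aim is to find out how far this improvement can be taken. Could other weights, or a nonlinear estimator, give a smoother plot? Could the same smoothness be had with a smaller variance?

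For Pareto type tails, the least squares estimator is due to Kratz and Resnick~\cite{KR} and to Schultze and Steinebach~\cite{SS}. Smooth plots are also obtained from kernel estimators~\cite{CDM} and from the averaged Hill estimator of Resnick and St\u{a}ric\u{a}~\cite{RS}. These works study particular constructions. For Weibull tails, the known efficiency bounds~\cite{BBW} and bias corrections~\cite{DGGG} concern one value of $k$ at a time; see~\cite{HCG} for a recent comparison of estimators. General trade-offs between accuracy and stability are established in~\cite{CLB,JYGS}, where stability means the response of a single estimator to a perturbation of the data. We are not aware of an earlier lower bound on the size of the increments of a tail index plot.

We consider the range $m_n\le k\le k_n$, where the integers $m_n$ and $k_n$ satisfy
\begin{equation}
\label{window}
m_n\to\infty,\qquad k_n/n\to0,\qquad N:=\log(k_n/m_n)\to\infty .
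\end{equation}
A {\it plot} is any array $(T_k)_{m_n\le k\le k_n}$ in which $T_k$ is a measurable function of the $k$ largest observations. This function may depend on $n$, $m_n$ and $k_n$. The normalized errors and increments of the plot are
$$
U_k=k^{1/2}(T_k-\theta)/\theta,\qquad \Delta_k=k^{3/2}(T_k-T_{k-1})/\theta .
$$
Thus $\Delta_k$ is the slope of the plot against $\log k$, in units of the standard error $\theta k^{-1/2}$. We average on this logarithmic axis, which is the one advocated in~\cite{DHR,RS}, and write $\av{z}=N^{-1}\sum_{m_n<k\le k_n}z_k/k$. The error and the roughness of the plot are measured by
\begin{equation}
\label{criteria}
V_n=\av{U^2},\qquad R_{n,p}=\av{|\Delta|^p}^{1/p}\quad(1\le p<\infty),\qquad
R_{n,\infty}=\frac{\max_{m_n<k\le k_n}|\Delta_k|}{\sqrt{2\log N}} .
\end{equation}
In particular, $R_{n,1}$ is a weighted total variation.

Section~\ref{main} contains the lower bounds on $R_{n,p}$. They cover all plots when $p\in\{1,2,\infty\}$, and asymptotically normal plots for every finite $p$. Section~\ref{comp} gives three constructions showing that these bounds cannot be improved. The proofs occupy Section~\ref{proofs}.

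\section{Lower bounds}
\label{main}

The lower bounds already hold for exact Weibull samples. Let $w$ be any probability density on $(0,\infty)$. Under $\PP_w$, the coefficient $\theta$ has density $w$, the log-scale $\log\sigma$ is uniform on $[-n,n]$, and $X_i=\sigma E_i^\theta$ with $E_1,\dots,E_n$ standard exponential. The variables $\theta,\sigma,E_1,\dots,E_n$ are independent. Some averaging over $\theta$ is unavoidable, since a constant plot is perfect at one value of $\theta$. The averaging over $\sigma$ expresses that the scale is unknown. It has no effect on scale invariant estimators such as~(\ref{family}).

To write the bounds, we need the rescaled Dawson function
$$
D(x)=e^{-x^2/2}\int_0^xe^{y^2/2}dy,\qquad\mbox{which solves }D'(x)+xD(x)=1 .
$$
Let $c_*=1.3069\ldots$ be the first positive zero of $D'$, so that $D(c_*)=1/c_*$. Since $D(c)/c=\int_0^1e^{-c^2(1-s^2)/2}ds$, the ratio $c/D(c)$ increases from $1$ to $c_*^2$ on $(0,c_*]$. For $v>1$, define
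\begin{align*}
\phi_1(v)&=\frac1{2D(c)},&&\mbox{where $c\in(0,c_*]$ solves }\frac c{D(c)}=\min(v,c_*^2),\\
\phi_2(v)&=\frac{\bar v}{2\sqrt{\bar v-1}},&&\mbox{where }\bar v=\min(v,2),\\
\phi_\infty(v)&=1/2 .
\end{align*}
The first result makes no assumption on the estimators.

\begin{Theo}
\label{thall}
Suppose (\ref{window}) holds. For every plot, every density $w$, and all $v>1$ and $\varepsilon>0$, we have $\PP_w(V_n\le1-\varepsilon)\to0$ and
$$
\PP_w\left(V_n\le v,\ R_{n,p}\le\phi_p(v)-\varepsilon\right)\to0,\qquad p\in\{1,2,\infty\}.
$$
\end{Theo}

Since $w$ is arbitrary, a scale invariant plot cannot beat these bounds on a set of values of $\theta$ with positive Lebesgue measure. The functions $\phi_1$ and $\phi_2$ tend to infinity as $v\downarrow1$. They reach their minima, $c_*/2$ and $1$, at $v=c_*^2$ and $v=2$ respectively.

We call a plot {\it asymptotically normal with variance $v$} if $U_{j_n}\tod{\mathcal N}(0,v)$ for every integer sequence $m_n\le j_n\le k_n$. This is what Theorem~1 of~\cite{GG} gives for the family~(\ref{family}) on Weibull samples, whenever its conditions hold along all such sequences. Below, $\zeta$ is a standard Gaussian variable and $\|\zeta\|_p=(\EE|\zeta|^p)^{1/p}$.

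\begin{Theo}
\label{thnormal}
Suppose (\ref{window}) holds and let $1\le p<\infty$. Assume that, for some density $w$, a plot is asymptotically normal with variance $v$ under $\PP_w$, and that $\PP_w(R_{n,p}\le r)\to1$ for some finite $r$. Then $v>1$ and
$$
r\ \ge\ \frac{v}{2\sqrt{v-1}}\,\|\zeta\|_p\ \ge\ \|\zeta\|_p .
$$
\end{Theo}

The idea behind both theorems is the following. If the plot is left constant, its normalized distance to an efficient estimator evolves, in the time $\log k$, like an unstable Ornstein--Uhlenbeck process. Keeping this distance bounded takes a minimal amount of movement, and finding that amount is a control problem. For problems of this kind it is classical that a quadratic cost leads to a linear rule, and a total variation cost to reflecting barriers~\cite{BSW,Kar}. Our test functions are modelled on that theory, although none of its results is needed. The decomposition of the error in Lemma~\ref{lempyth} is a pathwise analogue of H\'ajek's convolution theorem~\cite{Hajek}. The case $p=\infty$ rests on an iterated logarithm bound of the type found in~\cite{DH,Farrell}.

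\section{Comparison of three estimators}
\label{comp}

We now fix a distribution $F$ satisfying \Au, and assume that the bias is negligible over the range considered:
\begin{description}
\item[(A.2)] There is a function $b$ tending to $0$ at infinity such that, for all large $t$ and all $1\le\lambda\le2$, $\ |\log(\ell(\lambda t)/\ell(t))|\le|b(t)|\log\lambda$.
\item[(A.3)] $k_n^{1/2}\beta_n\to0$, where $\beta_n=\sup\{|b(t)|:\ \frac12\log(n/k_n)\le t\le2\log n\}$.
\end{description}
Up to a constant factor in $b$, \Ad~follows from the second order condition of~\cite{DGGG,GG}, taken uniformly down to $\lambda=1$ as in the proofs given there. If $|b|$ is regularly varying, \At~holds for all the sequences allowed in Corollaries~1 and~2 of~\cite{GG}. For Weibull samples one can take $b=0$.

\subsection{Zipf estimator}

Put $A_j=\sum_{i<j}(x_i-x_j)$. For $\gamma>1/2$, consider the running mean of the Hill type plot
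\begin{equation}
\label{defgamma}
T^{(\gamma)}_k=\sum_{j=2}^k\omega_j\hat\theta^H_j\left/\sum_{j=2}^k\omega_j\right.,\qquad
\omega_j=j^{\gamma-1}\frac{A_j^2}{j(j-1)} .
\end{equation}
Adding the $j$th point to a least squares fit increases the centered sum of squares of the $x_i$ by $A_j^2/(j(j-1))$. It increases the centered sum of products by the same amount times $\hat\theta^H_j$. Hence $T^{(1)}_k=\hat\theta^Z_k$ exactly.

Every $T_k^{(\gamma)}$ has the form~(\ref{family}) with non-random weights. For $\gamma>1$, the corresponding kernel is proportional to $1-x^{\gamma-1}$, a shape which arises in~\cite{CDM} from a bias and variance criterion.

\begin{Theo}
\label{thlinear}
Suppose (\ref{window}) and \Au--\At~hold. Let $\gamma>1/2$ and $v=2\gamma/(2\gamma-1)$. The plot $T^{(\gamma)}$ is asymptotically normal with variance $v$, and
$$
V_n\toP v,\qquad R_{n,p}\toP\frac{v}{2\sqrt{v-1}}\|\zeta\|_p\quad(1\le p<\infty),\qquad
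R_{n,\infty}\toP\frac{v}{2\sqrt{v-1}} .
$$
\end{Theo}

Theorem~\ref{thnormal} is therefore sharp for all $v>1$ and all $p$, and so is Theorem~\ref{thall} for $p=2$. The choice $\gamma=1$ gives:

\begin{Coro}
\label{corzipf}
Suppose (\ref{window}) and \Au--\At~hold. The Zipf plot satisfies $V_n\toP2$, $R_{n,p}\toP\|\zeta\|_p$ for $1\le p<\infty$, and $R_{n,\infty}\toP1$.
\end{Coro}

In the sense of Section~\ref{main}, no plot with bounded error has a smaller $R_{n,2}$ than the Zipf plot, and any plot with an error below $2$ has a larger one. Among asymptotically normal plots, the same holds for every finite $p$. The two examples of~\cite{GG} are thus the two ends, $v=1$ and $v=2$, of the optimal curve $\phi_2$.

\subsection{Dead-band estimator}

For $p=1$, one can do better by giving up asymptotic normality. As in~\cite{DGGG}, introduce the rescaled log-spacings and their mean,
$$
Z_j=j\log(n/j)(y_j-y_{j+1}),\qquad \bar Z_k=\frac1{k-1}\sum_{j=1}^{k-1}Z_j .
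$$
Fix $c>0$. Start from $T_{m_n}=\bar Z_{m_n}$, and let $T_k$ be the point of the interval
\begin{equation}
\label{band}
\left[\bar Z_k(1-ck^{-1/2}),\ \bar Z_k(1+ck^{-1/2})\right]
\end{equation}
which is nearest to $T_{k-1}$. The estimate is revised only when it falls more than $c$ standard errors away from $\bar Z_k$.

\begin{Theo}
\label{thband}
Suppose (\ref{window}) and \Au--\At~hold. The dead-band plot satisfies $V_n\toP c/D(c)$ and $R_{n,1}\toP1/(2D(c))$.
\end{Theo}

The curve $\phi_1$ is therefore attained. For $c=c_*$, the limit of $(V_n,R_{n,1})$ is about $(1.708,\,0.653)$, against $(2,\,0.798)$ for the Zipf plot. By Theorem~\ref{thnormal}, no asymptotically normal plot has such a small total variation.

\subsection{Slope-limited estimator}

Fix $\kappa>1/2$ and put $s_k=\kappa\sqrt{2\log N}\,\bar Z_{m_n}k^{-3/2}$. Start from $T_{m_n}=\bar Z_{m_n}$, and let $T_k$ be the point of $[T_{k-1}-s_k,\,T_{k-1}+s_k]$ which is nearest to $\bar Z_k$.

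\begin{Theo}
\label{thslope}
Suppose (\ref{window}) and \Au--\At~hold. For each $\kappa>1/2$, the slope-limited plot is asymptotically normal with variance $1$, and satisfies $V_n\toP1$ and $R_{n,\infty}\le\kappa+o_P(1)$.
\end{Theo}

Hence $\phi_\infty=1/2$ is sharp, and it can be approached with no loss of efficiency. Table~\ref{tab} gathers the constants. They are limits as $N\to\infty$, and $N$ grows slowly when $b$ is regularly varying. We make no claim on finite samples, nor on ranges of $k$ where the bias dominates.

Finally, the five theorems also hold for exact Pareto samples $X_i=\sigma e^{\theta E_i}$, with $x_i=\log(n/i)$ and $Z_j=j(y_j-y_{j+1})$. In that case Lemma~\ref{lemtv} below reduces to R\'enyi's representation, and the coefficients $a_j$ in the proof of Theorem~\ref{thlinear} all equal $1$, so that the errors due to their variation vanish. The estimator of~\cite{KR,SS} thus has the same optimality properties.

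\section{Proofs}
\label{proofs}

Condition~(\ref{window}) is assumed from now on, and $n$ is large. We write $h=\sqrt{2\log N}$, and $\xi_1,\xi_2,\dots$ are independent standard exponential variables. The word ``uniformly'' refers to $m_n\le k\le k_n$ unless another range is given. A relation involving $o_P(1)$ is said to hold on an event if it holds after multiplication by the indicator of that event. The first lemma is an approximation of a standard type, see~\cite{Reiss}.

\begin{Lem}
\label{lemtv}
Under \Au--\At, the total variation distance between the laws of $(Z_j/\theta)_{j<k_n}$ and $(\xi_j)_{j<k_n}$ tends to $0$.
\end{Lem}
\proof
By R\'enyi's representation, we may write $X_{n-j+1,n}=\invH(e_j)$ with $e_j=\sum_{i=j}^n\xi_i/i$. With probability tending to one, $e_1,\dots,e_{k_n}$ lie in $[\frac12\log(n/k_n),2\log n]$. We may therefore replace $\ell$ by the continuous function which agrees with it on this interval and is constant on either side. By \Ad, $\varphi(t)=\log t+\theta^{-1}\log\ell(t)$ is then locally Lipschitz, with $|t\varphi'(t)-1|\le\beta_n/\theta\le1/2$ almost everywhere.

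Let $L_j=\log(n/j)$. Given $\xi_{j+1},\dots,\xi_n$, we have $Z_j/\theta=g(\xi_j)$, where
$$
g(z)=jL_j\{\varphi(e_{j+1}+z/j)-\varphi(e_{j+1})\}
$$
is an increasing bijection of $[0,\infty)$. Moreover $g'(\xi_j)=(1+\delta_j)L_j/e_j$ with $|\delta_j|\le\beta_n/\theta$. Integration by parts gives $\int_0^\infty g(z)e^{-z}dz=\int_0^\infty g'(z)e^{-z}dz$. The Kullback--Leibler divergence of the conditional law of $g(\xi_j)$ from the exponential law is thus
$$
\int_0^\infty\{g(z)-z-\log g'(z)\}e^{-z}dz=\int_0^\infty\{g'(z)-1-\log g'(z)\}e^{-z}dz .
$$
Since $u-1-\log u\le(u-1)^2/u$, the chain rule bounds the divergence between the two vectors by
$$
4\sum_{j<k_n}\EE\left[\left\{\beta_n^2/\theta^2+(e_j/L_j-1)^2\right\}L_j/e_j\right].
$$
The cumulants of $e_j$ show that $\EE(e_j-L_j)^4=O(j^{-2})$. Grouping the $\xi_i$ by threes, $e_j$ is bounded below by a combination of gamma variables of shape $3$, with positive coefficients whose sum is at least $\frac13\log(n/(j+2))\ge L_j/4$. Jensen's inequality then yields $\EE(L_j/e_j)^2\le8$. By the Cauchy--Schwarz inequality, the divergence is of order at most
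$$
k_n\beta_n^2+\sum_{j<k_n}\frac1{jL_j^2}\le k_n\beta_n^2+\frac2{\log(n/k_n)}\to0,
$$
and Pinsker's inequality concludes the proof.
\CQFD

Under $\PP_w$, the vector $(Z_j/\theta)$ is independent of $(\theta,\sigma)$, and Lemma~\ref{lemtv} applies with $b=0$. Given $\theta$ and the $e_j$, the variable $y_1=\log\sigma+\theta\log e_1$ is uniform on a translate of $[-n,n]$, and the shift is $o_P(n)$. Up to a total variation error tending to zero, we may thus replace $\PP_w$ by the following model, denoted by $\QQ_w$:
$$
\theta\sim w,\quad y_1/n\mbox{ uniform on }[-1,1],\quad Z_j=\theta\xi_j\ \ (j\ge1),
$$
with $\theta$, $y_1/n$ and $(\xi_j)$ independent. This model does not depend on $n$, and $T_k$ is measurable with respect to the $\sigma$-field $\FF_k$ generated by $y_1/n,Z_1,\dots,Z_{k-1}$.

Let $\QQ$ be the particular case where $\nu=1/\theta$ is standard exponential. Every $\QQ_w$ is absolutely continuous with respect to $\QQ$. Consequently, events whose $\QQ$-probability tends to $0$ also have a $\QQ_w$-probability tending to $0$. Introduce
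$$
\nu_k=\frac{k}{1+Z_1+\dots+Z_{k-1}},\qquad Y_k=k^{1/2}(\nu/\nu_k-1),\qquad G_k=k^{1/2}(\nu_kT_k-1).
$$
The variable $G_k$ is $\FF_k$-measurable, and
\begin{equation}
\label{decomp}
U_k=(\nu/\nu_k)G_k+Y_k .
\end{equation}

\begin{Lem}
\label{lemgamma}
Under $\QQ$:
\begin{description}
\item[(i)] $Y_k$ is independent of $\FF_k$, has mean $0$ and variance $1$, and $Y_k\tod{\mathcal N}(0,1)$. Moreover, $\nu_k\to\nu$ almost surely and $\av{Y^2}\toP1$.
\item[(ii)] $r_k:=\nu_{k+1}/\nu_k=(1+1/k)\exp(-\xi'_k/k)$, where $\xi'_k$ is standard exponential and independent of $\FF_k$. In particular, $\EE r_k=1$, ${\rm var}(r_k)=1/(k(k+2))$ and $\EE|r_k-1|^3=O(k^{-3})$.
\end{description}
\end{Lem}
\proof
The variables $\Gamma_k=k\nu/\nu_k=\nu+\xi_1+\dots+\xi_{k-1}$ are the partial sums of independent standard exponential variables. The $\sigma$-field $\FF_k$ is generated by $y_1/n$ and the ratios $\Gamma_j/\Gamma_{j+1}$, $j<k$. It is classical that the variables $(\Gamma_j/\Gamma_{j+1})^j$, $j<k$, are independent, uniform on $(0,1)$, and independent of $\Gamma_k$. Since $Y_k=(\Gamma_k-k)/\sqrt k$ and $r_k=(1+1/k)\Gamma_k/\Gamma_{k+1}$, all the claims follow except the one on $\av{Y^2}$. For $j\le k$, we have ${\rm cov}(Y_j^2,Y_k^2)=(j/k){\rm var}(Y_j^2)\le8j/k$. Hence ${\rm var}\av{Y^2}=O(1/N)$, while $\EE\av{Y^2}=\av1\to1$.
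\CQFD

\noindent The next lemma shows that the two terms of~(\ref{decomp}) are orthogonal along the plot.

\begin{Lem}
\label{lempyth}
Let $v>0$. Under $\QQ$, on the event $\{\min(V_n,\av{G^2})\le v\}$,
$$
V_n=1+\av{G^2}+o_P(1).
$$
\end{Lem}
\proof
By (\ref{decomp}), Lemma~\ref{lemgamma}(i) and the triangle inequality, we may restrict to the event $\av{G^2}\le C:=(\sqrt v+2)^2$, and it suffices to show that $\av{GY}=o_P(1)$ there. Let $\tilde G_k=G_k$ if
$$
\sum_{m_n<j\le k}G_j^2/j\le CN\quad\mbox{ and }\quad\max_{m_n<j\le k}\nu_k/\nu_j\le2,
$$
and $\tilde G_k=0$ otherwise. Then $\tilde G_k$ is $\FF_k$-measurable and $\av{\tilde G^2}\le C$. On the event considered, $\tilde G=G$ outside a set of probability tending to $0$. For $j\le k$, we have $Y_j=\sqrt j\,\{(\nu_k/\nu_j)(1+Y_k/\sqrt k)-1\}$, so that $\EE(Y_jY_k|\FF_k)=(j/k)^{1/2}\nu_k/\nu_j$. Using $2|\tilde G_j\tilde G_k|\le\tilde G_j^2+\tilde G_k^2$, we obtain
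$$
\EE\av{\tilde GY}^2\le\frac2{N^2}\,\EE\sum_{m_n<k\le k_n}\frac{\tilde G_k^2}{k}\sum_{j\ge1}\frac1j\left(\frac{\min(j,k)}{\max(j,k)}\right)^{1/2}\le\frac{8C}N,
$$
since the inner sum is at most $4$.
\CQFD

\noindent We now relate the increments of the plot to the values taken by $G$. Define
$$
\LL\psi(x)=\tfrac12\{\psi'(x)+x\psi(x)\},\qquad d_k=k^{1/2}\nu_k(T_k-T_{k-1})=\theta\nu_k\Delta_k/k .
$$

\begin{Lem}
\label{lembalance}
Let $\psi$ be twice continuously differentiable with compact support, and let $f$ be a primitive of $\psi$. Under $\QQ$,
\begin{equation}
\label{balance}
\frac1N\sum_{m_n<k\le k_n}\{f(G_k-d_k)-f(G_k)\}=\av{\LL\psi(G)}+o_P(1).
\end{equation}
Let $1\le p<\infty$, $1/p+1/q=1$ and $r<\infty$. Then, on the event $\{R_{n,p}\le r\}$,
\begin{equation}
\label{dual}
\av{\LL\psi(G)}\le r\,\av{|\psi(G)|^q}^{1/q}+o_P(1),
\end{equation}
where $\av{|\psi(G)|^q}^{1/q}$ is replaced by $\sup|\psi|$ if $p=1$.
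\end{Lem}
\proof
Put $G'_k=G_k-d_k=k^{1/2}(\nu_kT_{k-1}-1)$. Then
$$
G'_{k+1}=(1+1/k)^{1/2}r_kG_k+(k+1)^{1/2}(r_k-1).
$$
Let $I_k=f(G'_{k+1})-f(G_k)$. We claim that
\begin{equation}
\label{drift}
\EE(I_k|\FF_k)=\LL\psi(G_k)/k+O(k^{-3/2}),\qquad\EE(I_k^2|\FF_k)=O(1/k),
\end{equation}
with constants depending only on $\psi$. Let $[-A,A]$ contain the support of $\psi$.

If $|G_k|\le2A+2$, Lemma~\ref{lemgamma}(ii) shows that $G'_{k+1}-G_k$ has conditional mean $G_k/(2k)+O(k^{-2})$, second moment $1/k+O(k^{-3/2})$ and third absolute moment $O(k^{-3/2})$. Taylor's formula gives~(\ref{drift}). If $|G_k|>2A+2$, then $\LL\psi(G_k)=0$. In this case $I_k=0$ unless $(k+1)^{1/2}|r_k-1|>1$, which has conditional probability $O(k^{-3/2})$. Since $f$ is bounded, (\ref{drift}) holds again.

By (\ref{drift}) and the orthogonality of martingale differences,
$$
\sum_{m_n\le k<k_n}I_k=N\av{\LL\psi(G)}+O_P(N^{1/2}).
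$$
This sum differs from the sum in~(\ref{balance}) by $f(G_{k_n})-f(G_{m_n})=O(1)$, which proves~(\ref{balance}).

Recall that $\theta\nu_k\to1$ uniformly, almost surely. For $p=1$, (\ref{dual}) follows from $|f(x-d)-f(x)|\le|d|\sup|\psi|$. For $p>1$, put $s=\min(p,2)$ and use $|f(x-d)-f(x)|\le|\psi(x)d|+C|d|^s$. The first term is handled by H\"older's inequality. The second contributes at most $(C+o(1))m_n^{1-s}R_{n,p}^s$, which tends to $0$ on $\{R_{n,p}\le r\}$.
\CQFD

\paragraph{\bf Proof of Theorem \ref{thall}.}

It is enough to work under $\QQ$. The first assertion follows from Lemma~\ref{lempyth}. Let ${\mathcal E}_n$ be the event $\{V_n\le v,\ R_{n,p}\le r\}$, where $0\le r<\phi_p(v)$. On this event, $1+\av{G^2}\le v+o_P(1)$. Let $\chi$ be a smooth function with compact support, such that $0\le\chi\le1$ and $\chi=1$ on $[-1,1]$.

\medskip
\noindent{\it Case $p=2$.} Take $\psi(x)=x\chi(x/A)$. Then $\psi^2(x)\le x\psi(x)\le x^2$ and $\psi'(x)\ge1-Cx^2/A^2$, where $C$ depends only on $\chi$. Put $S=\av{\psi^2(G)}$. On ${\mathcal E}_n$, we have $S\le v-1+o_P(1)$, and (\ref{dual}) gives
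$$
1+S-2r\sqrt S\le Cv/A^2+o_P(1).
$$
Now $\phi_2(v)$ is the minimum of $(1+s)/(2\sqrt s)$ over $0<s\le v-1$. Hence the continuous function $1+s-2r\sqrt s$ has a positive minimum on $[0,v-1]$. Taking $A$ large shows that $\QQ({\mathcal E}_n)\to0$.

\medskip
\noindent{\it Case $p=1$.} Let $c$ be as in the definition of $\phi_1(v)$, so that $D'(c)\ge0$. Define $\psi_0(x)=D(x)-xD'(c)$ on $[-c,c]$, and $\psi_0(x)=\psi_0(c)\,{\rm sign}(x)$ elsewhere. Since $D''(x)=-D(x)-xD'(x)<0$ on $(0,c_*]$, the function $\psi_0$ is odd, nondecreasing and continuously differentiable, with $\sup|\psi_0|=\psi_0(c)>0$. Moreover,
$$
2\LL\psi_0(x)\ge1-D'(c)(1+x^2)\qquad\mbox{for all }x .
$$
Indeed, equality holds for $|x|\le c$. Beyond $c$, the left-hand side increases with $|x|$ and the right-hand side does not.

Let $\eta>0$. Multiplying $\psi_0$ by $\chi(\cdot/A)$ with $A$ large, and then mollifying, we obtain a function $\psi$ as in Lemma~\ref{lembalance} such that $|\psi|\le\psi_0(c)$ and $2\LL\psi(x)\ge1-(D'(c)+\eta)(1+x^2)$. On ${\mathcal E}_n$, (\ref{dual}) gives
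$$
1-(D'(c)+\eta)v\le2r\psi_0(c)+o_P(1).
$$
Either $v=c/D(c)$ or $D'(c)=0$. In both cases, $1-D'(c)v=\psi_0(c)/D(c)=2\phi_1(v)\psi_0(c)$. Taking $\eta$ small shows that $\QQ({\mathcal E}_n)\to0$.

\medskip
\noindent{\it Case $p=\infty$.} Write $r=1/2-\varepsilon$. On ${\mathcal E}_n$, there is an index $l>m_ne^{N/2}$ with $U_l^2\le3v$. For all $m_n\le k\le m_ne^{N/2}$, it follows that
\begin{equation}
\label{tube}
|U_k|\le|U_l|+k^{1/2}\sum_{k<i\le l}|\Delta_i|\,i^{-3/2}\le\sqrt{3v}+(1-2\varepsilon)h .
\end{equation}
We show that (\ref{tube}) fails with probability tending to one. Choose an integer $A$ with $(1-\varepsilon)^2<1-1/A$. Let $l_i=A^i\lceil m_ne^{N/4}\rceil$ for $0\le i\le I:=\lfloor N/(5\log A)\rfloor$; all these indices are below $m_ne^{N/2}$. For $i<I$, put
$$
\rho_i=\nu_{l_{i+1}}/\nu_{l_i},\qquad\tilde U_i=l_i^{1/2}(\nu_{l_{i+1}}T_{l_i}-1).
$$
By Lemma~\ref{lemgamma}(ii), $\log\rho_i=\log A-\sum_{l_i\le j<Al_i}\xi'_j/j$ is independent of $\FF_{l_i}$. By the Berry--Esseen theorem, the distribution function of $l_i^{1/2}\log\rho_i$ is within $O(l_i^{-1/2})=O(e^{-N/8})$ of that of ${\mathcal N}(0,1-1/A)$. Since $h^2=2\log N$ and $h=o(l_0^{1/2})$, there is $\eta>0$ such that each of the two events
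$$
\pm\, l_i^{1/2}(\rho_i-1)>(1-\varepsilon)h
$$
has probability at least $N^{\eta-1}$.

If $\nu_{l_i}T_{l_i}\ge1$, then $\tilde U_i\ge l_i^{1/2}(\rho_i-1)$, and otherwise the reverse inequality holds. Therefore $\QQ(|\tilde U_i|>(1-\varepsilon)h\,|\,\FF_{l_i})\ge N^{\eta-1}$. As $\tilde U_i$ is $\FF_{l_{i+1}}$-measurable, there is a first index $\iota<I$ with $|\tilde U_\iota|>(1-\varepsilon)h$, except with probability at most $(1-N^{\eta-1})^I\to0$. The event $\{\iota=i\}$ belongs to $\FF_{l_{i+1}}$, so Lemma~\ref{lemgamma}(i) gives $\EE(Y^2_{l_{\iota+1}};\,\iota<I)\le1$. Finally,
$$
U_{l_\iota}=(\nu/\nu_{l_{\iota+1}})\tilde U_\iota+A^{-1/2}Y_{l_{\iota+1}},
$$
whence $|U_{l_\iota}|\ge(1-\varepsilon-o_P(1))h$. This contradicts~(\ref{tube}), and $\QQ({\mathcal E}_n)\to0$.
\CQFD

\paragraph{\bf Proof of Theorem \ref{thnormal}.}

The assumptions carry over to $\QQ_w$, whose expectation is denoted by $\EE_w$. Let $k=j_n$ be any sequence in $[m_n,k_n]$. By~(\ref{decomp}), $G_k$ is tight and $U_k=G_k+Y_k+o_P(1)$. The density $\Lambda=d\QQ_w/d\QQ$ is a function of $\nu=\lim\nu_k$, so $\EE(\Lambda|\FF_k)\to\Lambda$ in $L^1(\QQ)$. Together with Lemma~\ref{lemgamma}(i), this gives
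$$
\EE_we^{it(G_k+Y_k)}=e^{-t^2/2}\,\EE_we^{itG_k}+o(1).
$$
Hence $\EE_we^{itG_k}\to e^{-(v-1)t^2/2}$. It follows that $v\ge1$ and $G_k\tod s\zeta$, where $s=\sqrt{v-1}$. Since the sequence is arbitrary, $\EE_w\av{g(G)}\to\EE g(s\zeta)$ for every bounded continuous $g$.

The averages in~(\ref{dual}) are bounded. Taking expectations and using Jensen's inequality, we obtain
\begin{equation}
\label{limitdual}
\EE\LL\psi(s\zeta)\le r\,\|\psi(s\zeta)\|_q,
\end{equation}
with $\sup|\psi|$ in place of the norm if $p=1$. If $s=0$, a function with $\psi(0)=0$, $|\psi|\le1$ and $\psi'(0)>2r$ violates~(\ref{limitdual}). Thus $s>0$, and Gaussian integration by parts yields
$$
\EE\LL\psi(s\zeta)=\tfrac12(s+1/s)\,\EE\{\zeta\psi(s\zeta)\}.
$$
Optimizing over $\psi$ in~(\ref{limitdual}), we get $r\ge\frac12(s+1/s)\|\zeta\|_p$ by duality. It remains to note that $s+1/s=v/\sqrt{v-1}\ge2$.
\CQFD

\noindent We turn to the constructions. They only depend on $Z_1,\dots,Z_{k_n-1}$, so by Lemma~\ref{lemtv} we may assume that $Z_j=\theta\xi_j$. Let $\Sigma(t)=\sum_{1\le j<t}(\xi_j-1)$. By~\cite{KMT}, the $\xi_j$ can be defined together with a Brownian motion $B$ so that $\Sigma(t)-B(t)=O(\log t)$ almost surely as $t\to\infty$. We write $\tilde B(t)=B(t)/\sqrt t$. The process $\tilde B(e^s)$ is stationary, with covariance function $e^{-|s|/2}$. The following facts are classical.

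\begin{Lem}
\label{lemgauss}
Let $\Xi$ be a centered stationary Gaussian process with continuous paths, variance $\tau^2>0$, and a covariance function tending to $0$ at infinity. Then, for $1\le p<\infty$,
$$
\av{|\Xi(\log k)|^p}\toP\tau^p\|\zeta\|_p^p\qquad\mbox{and}\qquad h^{-1}\max_{m_n\le k\le k_n}|\Xi(\log k)|\toP\tau .
$$
\end{Lem}
\proof
The covariance of $|\Xi(0)|^p$ and $|\Xi(s)|^p$ is bounded and tends to $0$ as $s\to\infty$, so the variance of the average tends to $0$. Gaussian concentration~\cite{LT} gives $\PP(\sup_{[0,1]}|\Xi|>C+u)\le e^{-u^2/(2\tau^2)}$ for some $C$ and all $u>0$. A union bound over $\lceil N\rceil$ unit intervals bounds the maximum from above. For the lower bound, let $\delta>0$ and select a number of indices proportional to $N$ with mutual correlations at most $\delta$. By Slepian's comparison with an equicorrelated vector~\cite{LT}, their maximum is at least $(\sqrt{1-\delta}-o_P(1))\tau h$.
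\CQFD

\paragraph{\bf Proof of Theorem \ref{thlinear}.}

Fix $0<\eta<\min(1/2,\gamma-1/2)$ and let $M(t)=1+\sup_{0<x\le1}x^\eta|\tilde B(tx)|$. The law of $M(t)$ does not depend on $t$ and has Gaussian tails. Also $M(tx)\le x^{-\eta}M(t)$ for $x\le1$. Hence
\begin{equation}
\label{envelope}
\av{M^p}=O_P(1)\quad(p<\infty),\qquad\max_{m_n\le k\le k_n}M(k)=O_P(h),
\end{equation}
the second bound by a union bound over the points $m_ne^i$. In the rest of this proof, the constants in $O(\cdot)$ may be random, but they are almost surely finite and do not depend on $n$, $k$ or $t$.

First, consider the Hill type plot. With $a_j=1/\log(n/j)$, we have $\hat\theta^H_k=\theta A_k^{-1}\sum_{j<k}a_j\xi_j$ and $A_k=\sum_{j<k}j(x_j-x_{j+1})$. For $j<k\le k_n$,
$$
\frac j{j+1}a_j\le j(x_j-x_{j+1})\le a_{j+1},\qquad0\le a_k-a_j\le a_k^2\log(k/j).
$$
For $2\le k\le k_n$, it follows that $ka_k/5\le A_k\le(k-1)a_k$ and
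\begin{equation}
\label{Ak}
A_k=\sum_{j<k}a_j+O(a_k\log k)=ka_k\left\{1+O\left(a_k+k^{-1}\log k\right)\right\}.
\end{equation}
Let $1<t\le k_n$ and $k=\lceil t\rceil$. Summation by parts gives
$$
\sum_{j<k}a_j(\xi_j-1)=a_k\Sigma(t)-\sum_{j=2}^k(a_j-a_{j-1})\Sigma(j).
$$
For $j\le k$, we have $a_j-a_{j-1}\le2a_k^2/j$ and $\Sigma(j)=O(j^{1/2}(t/j)^\eta M(t))$. The last sum is thus $O(a_k^2t^{1/2}M(t))$. With~(\ref{Ak}), we get
\begin{equation}
\label{hill}
t^{1/2}\left(\hat\theta^H_{\lceil t\rceil}/\theta-1\right)=\tilde B(t)+O\left((a_{k_n}+t^{-1/4})M(t)\right).
\end{equation}

Second, let $\Omega_k=\sum_{j=2}^k\omega_j$. The ratio $\omega_{\lceil kx\rceil}/(k^{\gamma-1}a_k^2)$ is bounded by a constant times $x^{\gamma-1}$ on $(1/k,1]$. By~(\ref{Ak}), it converges to $x^{\gamma-1}$ for each $x\in(0,1]$, uniformly in $k$. In particular, $\Omega_k\sim k^\gamma a_k^2/\gamma$ uniformly. Definition~(\ref{defgamma}) can be rewritten as
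$$
U_k=\int_{1/k}^1\frac{k\omega_{\lceil kx\rceil}}{\Omega_k}\,x^{-1/2}\,(kx)^{1/2}\left(\hat\theta^H_{\lceil kx\rceil}/\theta-1\right)dx .
$$
We insert (\ref{hill}) and use $M(kx)\le x^{-\eta}M(k)$. Since $x^{\gamma-3/2-\eta}$ is integrable on $(0,1)$, dominated convergence shows that, uniformly and almost surely,
\begin{equation}
\label{approxU}
U_k=\tilde B_\gamma(k)+o(1)M(k),\qquad\tilde B_\gamma(t):=\gamma\int_0^1x^{\gamma-3/2}\tilde B(tx)dx .
\end{equation}
Besides, $T^{(\gamma)}_k-T^{(\gamma)}_{k-1}=(\omega_k/\Omega_{k-1})(\hat\theta^H_k-T^{(\gamma)}_k)$ and $k\omega_k/\Omega_{k-1}\to\gamma$ uniformly. Therefore
\begin{equation}
\label{approxD}
\Delta_k=\gamma\{\tilde B(k)-\tilde B_\gamma(k)\}+o(1)M(k).
\end{equation}

The processes $\tilde B_\gamma(e^s)$ and $(\tilde B-\tilde B_\gamma)(e^s)$ satisfy the assumptions of Lemma~\ref{lemgauss}. We compute
$$
{\rm var}\,\tilde B_\gamma(1)=\gamma^2\int_0^1\!\!\int_0^1(xy)^{\gamma-2}\min(x,y)\,dxdy=v,\qquad
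{\rm cov}(\tilde B(1),\tilde B_\gamma(1))=1 .
$$
The leading term of~(\ref{approxD}) thus has standard deviation $\gamma\sqrt{v-1}=v/(2\sqrt{v-1})$. By~(\ref{envelope}), the remainders in (\ref{approxU}) and~(\ref{approxD}) affect none of the limits, and Lemma~\ref{lemgauss} gives the result.
\CQFD

\paragraph{\bf Proof of Theorem \ref{thband}.}

When $Z_j=\theta\xi_j$, the pair $(V_n,R_{n,1})$ is a function of the $\xi_j$ alone. We may thus compute its limit under $\QQ$. Almost surely, $\nu_k\bar Z_k=1+O(1/k)$, so that
$$
G_k=k^{1/2}(T_k/\bar Z_k-1)+O(k^{-1/2}).
$$
Hence, uniformly, $|G_k|\le c+o(1)$, and $G_k=-c\,{\rm sign}(\Delta_k)+o(1)$ whenever $\Delta_k\ne0$. Furthermore, $|T_k-T_{k-1}|$ is at most the largest displacement of an endpoint of~(\ref{band}) between steps $k-1$ and $k$. This displacement is almost surely $O(k^{-1}\log k)$, so $d_k\to0$ uniformly. For an odd function $\psi$, it follows that
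$$
f(G_k-d_k)-f(G_k)=(\psi(c)+o(1))|\Delta_k|/k,
$$
and (\ref{balance}) becomes
$$
(\psi(c)+o(1))R_{n,1}=\av{\LL\psi(G)}+o_P(1).
$$
Choosing $\psi=D$ on $[-c-1,c+1]$ gives $R_{n,1}\toP1/(2D(c))$. Choosing $\psi(x)=x$ on the same interval gives $1+\av{G^2}=2cR_{n,1}+o_P(1)$. By Lemma~\ref{lempyth}, $V_n\toP c/D(c)$.
\CQFD

\paragraph{\bf Proof of Theorem \ref{thslope}.}

By construction, $R_{n,\infty}\le\kappa\bar Z_{m_n}/\theta\toP\kappa$. Let $\hat Y_k=k^{1/2}(\bar Z_k/\theta-1)$, which equals $\tilde B(k)+o(1)$ uniformly, almost surely. The definition of $T_k$ gives
$$
(T_k-\bar Z_k)_+=(T_{k-1}-\bar Z_k-s_k)_+\le\left\{(T_{k-1}-\bar Z_{k-1})_++\bar Z_{k-1}-\bar Z_k-s_k\right\}_+,
$$
and similarly for the negative parts. By induction,
\begin{equation}
\label{lindley}
|T_k-\bar Z_k|\le\max_{m_n\le j\le k}\Big\{|\bar Z_j-\bar Z_k|-\sum_{j<i\le k}s_i\Big\}.
\end{equation}
Write $2\kappa=1+3\varepsilon$ and $\rho=(k/j)^{1/2}$. With probability tending to one, for all $m_n\le j\le k\le k_n$,
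$$
|\hat Y_j|\le(1+\varepsilon)h,\qquad\frac{k^{1/2}}\theta\sum_{j<i\le k}s_i\ge(1+2\varepsilon)h(\rho-1),
$$
the first bound by Lemma~\ref{lemgauss}. After multiplication by $k^{1/2}/\theta$, the $j$th term of~(\ref{lindley}) is then at most
$$
|\rho\hat Y_j-\hat Y_k|-(1+2\varepsilon)h(\rho-1)\le h(2+3\varepsilon-\varepsilon\rho),
$$
which is negative when $\rho>\rho_0:=3+2/\varepsilon$. Consequently, $|U_k-\hat Y_k|\le C_h(k)+o_P(1)$ uniformly, where
$$
C_h(t)=\sup_{1\le\rho\le\rho_0}\left\{|\rho\tilde B(t/\rho^2)-\tilde B(t)|-h(\rho-1)\right\}\ge0 .
$$
The law of $C_h(t)$ does not depend on $t$. By continuity of $\tilde B$, $C_h(1)$ decreases to $0$ as $h\to\infty$, and it is dominated by the square integrable variable $C_0(1)$. Thus $\EE C_h^2(1)\to0$. It follows that $\av{(U-\tilde B)^2}\toP0$, and that $U_{j_n}-\tilde B(j_n)\toP0$ for every sequence $m_n\le j_n\le k_n$. Since $\tilde B(j_n)$ is standard Gaussian and $\av{\tilde B^2}\toP1$ by Lemma~\ref{lemgauss}, the proof is complete.
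\CQFD

\begin{table}[h]
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
 & $V_n$ & $R_{n,1}$ & $R_{n,2}$ & $R_{n,\infty}$\\
\hline\hline
Lower bound, for bounded $V_n$ & $1$ & $c_*/2\simeq0.653$ & $1$ & $1/2$\\
\hline\hline
Zipf & $2$ & $\sqrt{2/\pi}\simeq0.798$ & $1$ & $1$\\
\hline
Dead-band, $c=c_*$ & $c_*^2\simeq1.708$ & $c_*/2$ & & \\
\hline
Slope-limited, $\kappa>1/2$ & $1$ & & & $\le\kappa$\\
\hline
\end{tabular}
\end{center}
\caption{Limiting error and roughness. Blank entries are not computed.}
\label{tab}
\end{table}

\clearpage

\end{document}
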